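# Pan-Private Learning with Data Reuse: Two Epochs Recover the Central Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what can be learned pan-privately when the data may be read more than once. A pan-private learner remains differentially private even if its entire memory is exposed at one moment. With a single epoch this requirement is known to be exponentially expensive: selection among $d$ candidates needs $\Omega(\sqrt d)$ samples, and agnostic learning of parities needs $\Omega(2^{d/2})$.

We show that a second epoch removes this barrier for every statistical task on a finite domain. If a trusted curator solves the task under $(1,0)$-DP with $n$ samples, then a two-epoch $(\epsilon,0)$-pan-private algorithm solves it with $O(n^2\log n/\epsilon^2)$ samples, losing an arbitrarily small constant in success probability. Selection and parity learning then take $\tilde O(\log^2 d)$ and $\tilde O(d^2)$ samples. With more epochs the sample overhead disappears: every DP mechanism with output set $\mathcal Y$ can be simulated on the same data set in $O(\log|\mathcal Y|/\gamma^2)$ epochs, at an additive privacy cost $\gamma$.

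We also prove that a constant number of epochs cannot achieve this if the memory is exposed twice. The general simulations use exponential memory. For selection we give an algorithm whose time and memory are nearly linear in $d$.

## 1 Introduction

Pan-privacy [1, 2] was introduced for a curator who may see a record while processing it, but whose memory may later be stolen or subpoenaed. In machine learning terms, a complete training checkpoint must be differentially private jointly with the final model. The checkpoint includes every counter and stored random seed.

The known theory concerns algorithms that read each record once, and in high dimensions it is negative. Cheu and Ullman [3] proved exponential separations from the central model for selection and parity learning. They concluded that pan-privacy has no analogue of the exponential mechanism. Training procedures, however, return to their clients for several epochs. To our knowledge it has remained open whether these separations survive the reuse of data.

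We show that they fail at the second epoch. Our moment bound resembles the observation of van Dijk et al. [4] that a fixed amount of private computation has small privacy-loss moments when it is spread thinly enough. We combine this bound with a reversible procedure that evaluates an arbitrary function of many records, while the memory stays close to uniformly random. Our contributions are the following.

- Two-epoch pan-privacy and central DP are polynomially equivalent in sample complexity for statistical tasks (Theorem 3.1). For pure DP the overhead is nearly quadratic and does not depend on the size of the domain or output set. For approximate DP it also depends on the length of the output.
- A number of epochs that can be computed in advance gives the central model with no additional samples, on worst-case data sets (Theorem 3.3).
- Two epochs are the minimum, by [3]. We show that the restriction to one exposure is also necessary when the number of epochs is constant (Theorem 3.4).
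- Selection has an efficient two-epoch algorithm with polylogarithmic sample complexity (Theorem 3.5).

**Outline:** Section 2 defines the model and recalls the one-epoch bounds. Section 3 states the results and explains the construction. Section 4 applies them to learning and testing, and Section 5 discusses earlier work. A general privacy framework and all proofs are in the appendices.

## 2 Pan-Private Learning

### 2.1 $(\epsilon,\delta)$-Differential Privacy

Records belong to a finite set $\mathcal X$, and outputs to a finite set $\mathcal Y$. Two data sets are adjacent if they differ in one record.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all adjacent $x,x'$ and all events $E$,
$$\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta .$$

The *central model* imposes no other requirement. We write $\mathcal M(P^n)$ for the output distribution on $n$ independent samples from $P$, and $\mathrm{TV}$ for total variation distance. A *statistical task* specifies a set of acceptable outputs for each admissible $P$.

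### 2.2 Pan-Privacy with $k$ Epochs

A $k$-epoch algorithm starts from a random state $s_0$ and reads $x_1,\dots,x_N$ in order, $k$ times. Step $t$ reads one record $x_{i(t)}$ and replaces the state by
$$s_t\sim K_t(\cdot\mid s_{t-1},x_{i(t)}).$$
The output is a randomized function of the last state. Between steps the records stay with their owners, who store nothing else.

**Definition 2.2.** The algorithm is $(\epsilon,\delta)$-pan-private if, for every $t$, the pair $(s_t,\text{output})$ is $(\epsilon,\delta)$-DP.

For $k=1$ this is the definition in [2, 3]. As there, steps are atomic, overwritten values are erased, and memory is unrestricted. Operations that use no record can be merged into a neighboring step.

We call coins *public* if they are drawn at the start and kept in the state. It suffices to prove privacy for each fixed value of the public coins.

### 2.3 The One-Epoch Barrier

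In *selection*, $P$ is a distribution on $\{0,1\}^d$ with coordinate means $\mu_j$. The goal is to find $j$ with $\mu_j\ge\max_{j'}\mu_{j'}-\alpha$.

Take a small constant $\alpha$, $\epsilon=1$ and $\delta=N^{-2}$. One epoch then requires $\Omega(\sqrt d)$ samples for selection and $\Omega(2^{d/2})$ for agnostic learning of $d$-bit parities [3]. The central model needs $O(\log d)$ and $O(d)$ [5, 6]. For testing uniformity on $d$ points under pure DP, one epoch requires $\Theta(d^{2/3})$ samples, against $\Theta(\sqrt d)$ centrally [2].

## 3 Simulating the Central Model

Van Dijk et al. [4] refine the moments accountant of [7]. They show, under side conditions, that $k$ epochs of DP-SGD are private at a noise level depending only on $(\epsilon,\delta)$, once the work is divided into $T\gtrsim 2k^2/\epsilon$ rounds. A round with sampling rate $q=k/T$ contributes order $q^2$ to the logarithmic moment, so the total is of order $Tq^2=k^2/T$.

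A similar law holds with records in place of rounds. Run an $(\epsilon_0,0)$-DP mechanism on $n$ records sampled from a block $U\sim P^m$. Let $p_U$ be its output distribution given the block, and let $\bar p=\mathbb E\,p_U$. Lemma B.2 shows that
$$\ln \mathbb E_U\sum_y\frac{\bar p(y)^2}{p_U(y)}\le\frac{V}{4m},\qquad V=n^2(e^{\epsilon_0}-1)^2. \tag{1}$$
Separate blocks therefore have similar output distributions, and public coins can make them agree on one answer. This raises three questions.

[Q1] Can that answer be extracted although no block may be stored? [Q2] Can the number of epochs be reduced, or the number of exposures increased? [Q3] Can the construction be made efficient?

### 3.1 Main Contribution: Two Epochs Suffice

For a mechanism $\mathcal M:\mathcal X^n\to\mathcal Y$, put
$$\Lambda=\sum_y\max_x\Pr[\mathcal M(x)=y].$$
Always $\Lambda\le|\mathcal Y|$. If $\mathcal M$ is $(\epsilon_0,0)$-DP, group privacy also gives $\Lambda\le e^{n\epsilon_0}$.

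**Theorem 3.1.** *Let $\mathcal M:\mathcal X^n\to\mathcal Y$ be $(\epsilon_0,\delta_0)$-DP, and let $0<\epsilon\le1$ and $0<\beta\le1/2$. There is a two-epoch $(\epsilon,0)$-pan-private algorithm $\mathcal A$ such that, for every $P$,*
$$\mathrm{TV}\big(\mathcal A(P^N),\mathcal M(P^n)\big)\le\beta+12\sqrt{n\delta_0}.$$
*With $V$ as in (1), its sample size is*
$$N=O\!\left(\frac{(n+V/\beta^2)\ln(\Lambda/\beta)}{\epsilon^2}\right). \tag{2}$$
*If $\delta_0=0$, one can take*
$$N=O\!\left(\frac{n\ln(\Lambda/\beta)+V\left[\beta^{-2}\ln(1/\beta)+\ln(2+\ln\Lambda)\right]}{\epsilon^2}\right). \tag{3}$$

The main new ingredient is Algorithm 1. Identify $\mathcal X$ with $\mathbb Z_{|\mathcal X|}$, so that a block $u=(u_1,\dots,u_m)$ is an element of the group $G=\mathbb Z_{|\mathcal X|}^m$. Let $e_i$ be the $i$-th unit vector.

> **Algorithm 1: Masked evaluation of $F:G\to\{\pm1\}$ on a block $u$**
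>
> 1. **Initialize.** Draw a table $R:G\to\{\pm1\}$ of independent signs. The cell $R(0)$ has mean $\eta$, and all other cells have mean zero.
> 2. **Load (epoch 1).** On reading $u_i$, replace the table by $g\mapsto R(g-u_ie_i)$.
> 3. **Twist.** Replace the table by $g\mapsto F(g)R(g)$.
> 4. **Unload (epoch 2).** On reading $u_i$, replace the table by $g\mapsto R(g+u_ie_i)$.
> 5. **Read.** Set $b=R(0)$.

The cells are physically moved, and no offset is stored. If $R_0$ is the initial table, the final table is $g\mapsto F(g+u)R_0(g)$. Hence
$$\mathbb E\,b=\eta F(u). \tag{4}$$

The block is stored only as the *position* of one slightly biased cell. At every moment, every table has probability within a factor $1\pm\eta$ of uniform. The algorithm itself cannot locate the biased cell after the first epoch. The second epoch carries that cell back to the origin.

We do not release $b$ directly, since $b$ and an exposed table could together rule out values of $u$. We instead aggregate the bits of many blocks privately.

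**Theorem 3.2.** *Let $f:\mathcal X^m\to\{1,\dots,L\}$ be any function, and let $\eta=\tanh(\epsilon/3)$. There is a two-epoch $(\epsilon,0)$-pan-private algorithm on $B$ blocks of size $m$ with the following property. If $f$ takes the value $j^*$ on at least $3B/4$ blocks, the output is $j^*$ with probability at least $1-Le^{-B\eta^2/18}$.*

To obtain Theorem 3.1, we let $f$ be a hash of the block's proposed answer. The sharper bound (3) uses (1) to plan a decreasing sequence of block sizes. Once $r$ bits of the hash are known, a logarithmic moment of order $r$ can be tolerated. Blocks of size $\max\{n,V/r\}$ then suffice to find the next $r$ bits.

Additional epochs can replace the additional samples altogether.

**Theorem 3.3.** *Let $\mathcal M:\mathcal X^n\to\mathcal Y$ be $(\epsilon_0,\delta_0)$-DP, and let $\gamma,\beta\in(0,1)$. There is an $(\epsilon_0+\gamma,\ e^{\gamma/2}\delta_0)$-pan-private algorithm $\mathcal A$ on the same $n$ records, using*
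$$k=2\left\lceil\frac{18\ln(|\mathcal Y|/\beta)}{\tanh^2(\gamma/12)}\right\rceil$$
*epochs, such that $\mathrm{TV}(\mathcal A(x),\mathcal M(x))\le\beta$ for every data set $x$.*

Here one release of $\mathcal M$ is divided into many weak rounds. As in [4], the privacy guarantee does not deteriorate with their number. All completed rounds together are a post-processing of $\mathcal M(x)$, so only the round in progress adds a cost.

### 3.2 Main Contribution: Tightness

The bounds in Section 2.3 rule out a one-epoch version of Theorem 3.1 with any polynomial overhead. The next theorem answers the other half of [Q2].

**Theorem 3.4.** *Let $d\ge6$ and $0<\alpha\le1/4$. Suppose a $k$-epoch algorithm with countable state space solves selection with probability at least $2/3$ for every $P$. If every pair $(s_{t-1},s_t)$ is $(\epsilon,0)$-DP, then*
$$N\ge\frac{\sqrt d}{8\alpha\sqrt{(1+4\sinh^2\epsilon)^k-1}}.$$

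For constant $k$, $\alpha$ and $\epsilon$, two exposures therefore restore the $\Omega(\sqrt d)$ barrier.

These statements concern the assumptions of Theorem 3.1. We do not prove that its nearly quadratic overhead, its factor $\epsilon^{-2}$, or the number of epochs in Theorem 3.3 is optimal.

### 3.3 Main Contribution: An Efficient Implementation for Selection

Algorithm 1 uses $|\mathcal X|^m$ cells. For selection, one short table per candidate is enough, provided the bias is placed on the *product* of their marked cells. The $d$ tables then cost as much privacy as one.

**Theorem 3.5.** *Let $d\ge2$, $0<\epsilon\le1$ and $\alpha,\beta\in(0,1/2]$. A two-epoch $(\epsilon,0)$-pan-private algorithm solves selection with probability at least $1-\beta$ using*
$$N=O\!\left(\frac{\ln^2 d\,\ln(d/\alpha)}{\alpha^2\epsilon^2}\,\ln\frac{\ln(d/\alpha)}{\beta}\right)$$
*samples, $O(dN)$ bits of state, and $O(dN\ln^2 d/\alpha^2)$ operations.*

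## 4 Applications

**PAC learning.** Suppose a class is learnable under $(1,0)$-DP with $n\ge2$ samples. By (3) and $\Lambda\le e^n$, it is learnable in two epochs with $O(n^2\ln n/\epsilon^2)$ samples. Accuracy and properness are preserved, and the confidence drops by an arbitrarily small constant. Conversely, every pan-private learner is a central DP learner. The two models thus learn the same classes with polynomially many samples under pure DP.

**Finite classes.** The exponential mechanism learns a class $H$ agnostically to error $\alpha$, with probability $0.9$, from
$$n=O\!\left(\frac{\ln|H|}{\alpha^2}+\frac{\ln|H|}{\alpha\epsilon_0}\right)$$
samples [5, 6]. Taking $\epsilon_0=\alpha$ in (3) gives a two-epoch learner with
$$N=O\!\left(\frac{\ln^2|H|\,\ln(2+\ln|H|)}{\alpha^2\epsilon^2}\right).$$
Taking $\epsilon_0=\gamma=\epsilon/2$ in Theorem 3.3 gives the central sample bound in $O(\ln|H|/\epsilon^2)$ epochs. The same bounds hold for selection, with $d$ in place of $|H|$.

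**Testing.** Suppose a non-private deterministic test uses $m$ samples and succeeds with probability $7/8$. Theorem 3.2 and Hoeffding's inequality give a two-epoch test with $O(m/\epsilon^2)$ samples. For uniformity testing at constant distance, $m=O(\sqrt d)$ suffices and is necessary even without privacy [8].

At constant accuracy, confidence and privacy, the sample complexities compare as follows.

| Task | One epoch [2, 3] | Two epochs (this paper) | Central model | Epochs sufficient for the central rate |
|---|---|---|---|---|
| Selection | $\Omega(\sqrt d)$ | $O(\log^2d\,\log\log d)$ | $O(\log d)$ | $O(\log d)$ |
| Agnostic parity learning | $\Omega(2^{d/2})$ | $O(d^2\log d)$ | $O(d)$ | $O(d)$ |
| Uniformity testing | $\Theta(d^{2/3})$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ | $2$ |

## 5 Related Work

The direct comparison is with [2, 3], whose bounds are tight up to logarithmic factors for one epoch. The hybrid argument of [3] treats the unread part of the stream as post-processing of the current state. Algorithm 1 exploits the failure of that step when records return.

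Asi et al. [9] prove lower bounds for selection from arbitrarily many adaptive Gaussian aggregates. Our updates lie outside that model. Hidden-state analyses of noisy SGD [10, 11] protect an iterate after many steps for convex losses, but do not simulate general private mechanisms. The closest positive result is the two-round shuffle protocol of Beimel et al. [12]. It uses an honest majority of parties whose secrets are never exposed, whereas our adversary sees all working memory.

Several ingredients come from earlier work.

- Processing disjoint blocks is sample-and-aggregate [13].
- Agreement through correlated sampling, and its quadratic cost when starting from DP, appear in [14, 15].
- Lemma B.3 consists of versions of the exponential-clock coupling [16] and the Poisson matching lemma [17]. Identifying a shared sample by successive hashes follows Braverman and Rao [18].
- Algorithm 1 borrows from uncomputation [19], one-clean-qubit computation [20] and catalytic computation [21]. Its loaded table is a unary randomized response, as in RAPPOR [22], applied to an entire block.
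- Theorem 3.3 reveals a sample gradually, as in stochastic localization [23].
- Theorem 3.4 extends the two-intrusion reduction of [2].
- Theorem 3.5 uses Razborov's representation of OR by a random parity [24].

The new step is that a block encoding can be built, transformed and undone one record at a time, with every intermediate state private jointly with the output.

## 6 Conclusion

The exponential cost of pan-private learning comes from reading each record only once. A second epoch recovers the central model up to polynomial sample overhead, and enough epochs recover it without additional samples. It remains open whether the nearly quadratic overhead is necessary for two epochs, and whether parities can be learned in two epochs in polynomial time.

## Appendix A: A General Framework of Masked Registers

Fix $\kappa>0$ and put $\eta=\tanh\kappa$, so that $(1+\eta)/(1-\eta)=e^{2\kappa}$.

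Partition the records into blocks, and the blocks into stages. Block $a$ owns a register with values in a finite set $\Omega_a$. A function $\chi_a:\Omega_a\to\{\pm1\}$ takes each sign equally often. The registers are initialized independently, with probabilities
$$\pi_a(R)=\frac{1+\eta\chi_a(R)}{|\Omega_a|}.$$

A *masked algorithm* follows a fixed schedule with two kinds of operations.

1. It applies a bijection to one register. The bijection may depend on the public coins, on earlier announcements, and on the current record if that record belongs to the register's block.
2. Once for each stage $\ell$, it reads the bits $b_a=\chi_a(R_a)$ of that stage. It then draws an announcement $o_\ell$ from a distribution $D_\ell(\cdot\mid(b_a)_a,o_{<\ell})$ on a finite set. This distribution must be $(\kappa,0)$-DP with respect to changing one bit.

The state consists of the registers, the public coins and the announcements so far. The output is a function of the announcements and public coins.

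**Lemma A.1.** *Every masked algorithm is $(3\kappa,0)$-pan-private.*

**Proof.** Fix the public coins, an exposure time, the register contents $(R_a)_a$ at that time, and the complete sequence $o$ of past and future announcements.

Given $o$ and the data, every operation on register $a$ is a known bijection. Thus $R_a$ determines both its initial content $R_a^0$ and the bit $b_a$ read from it. These two quantities depend on the data only through block $a$. By the chain rule,
$$\Pr[(R_a)_a,\ o]=\prod_a\pi_a(R_a^0)\ \prod_\ell D_\ell\big(o_\ell\mid(b_a)_{a\in\text{stage }\ell},\ o_{<\ell}\big).$$
Changing one record changes at most one $R_a^0$ and one $b_a$. The first product changes by a factor of at most $e^{2\kappa}$, and the second by at most $e^\kappa$. The exposed state and the output are functions of $((R_a)_a,o)$. ∎

## Appendix B: Simulation Proofs

We first analyze a private decoder. We then prove the moment bound and a sampling lemma, and combine these to prove the main theorem.

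### B.1 A Private Decoder and the Proof of Theorem 3.2

Draw public independent uniform signs $c_{j,a}$ for $j\le L$ and $a\le B$. Put $\lambda=\operatorname{artanh}(\eta/4)$ and define
$$D(j\mid b)\ \propto\ \exp\Big(\lambda\sum_{a=1}^Bc_{j,a}b_a\Big).$$

**Lemma B.1.** *For every code $c$, the decoder $D$ is $(\kappa,0)$-DP in $b$. Suppose $j_1,\dots,j_B$ are fixed independently of $c$, and at least $3B/4$ of them equal $j^*$. Suppose also that, given $c$, the bits $b_a$ are independent with means $\eta c_{j_a,a}$. Then $D$ returns $j^*$ except with probability $Le^{-B\eta^2/18}$.*

**Proof.** Flipping one bit multiplies each weight by $e^{\pm2\lambda}$. The privacy loss is therefore at most $4\lambda$, and $4\lambda\le\kappa$ by convexity of $\operatorname{artanh}$ on $[0,1)$.

Fix $j\ne j^*$, and put
$$Z_a=(c_{j,a}-c_{j^*,a})b_a,\qquad w_a=\mathbf 1[j_a=j^*]-\mathbf 1[j_a=j].$$
The $Z_a$ are independent and take values in $\{0,\pm2\}$. They satisfy $\mathbb EZ_a^2=2$ and $\mathbb EZ_a=-\eta w_a$. Consequently
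$$\mathbb Ee^{\lambda Z_a}=\cosh^2\!\lambda\,(1-\eta w_a\tanh\lambda)=\frac{1-\eta^2w_a/4}{1-\eta^2/16}\le e^{\eta^2/15-\eta^2w_a/4}.$$
We have $D(j\mid b)\le e^{\lambda\sum_aZ_a}$ and $\sum_aw_a\ge B/2$. Hence
$$\mathbb E\,D(j\mid b)\le e^{-B\eta^2(1/8-1/15)}\le e^{-B\eta^2/18}.$$
Sum over $j\neq j^*$. ∎

**Proof of Theorem 3.2.** Take $\kappa=\epsilon/3$. Run Algorithm 1 on block $a$ with $F_a(u)=c_{f(u),a}$, and apply $D$ to the resulting bits. All blocks share the same two epochs. This is a masked algorithm with $\chi_a(R)=R(0)$, so Lemma A.1 gives privacy. Accuracy follows from (4) and Lemma B.1. ∎

Loading does not use $F$, and a register can be twisted just before it is unloaded. We can therefore run several instances of Theorem 3.2 on consecutive stages, choosing each $f$ from the earlier announcements. The result still uses two epochs, and it is $(\epsilon,0)$-pan-private by Lemma A.1.

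### B.2 The Moment Bound

For $m\ge n$ and $u\in\mathcal X^m$, let $p_u$ be the output distribution of $\mathcal M$ on a uniformly random ordered tuple of $n$ distinct positions of $u$. If $U\sim P^m$, then $\bar p=\mathbb E\,p_U$ equals $\mathcal M(P^n)$ for every $m$.

**Lemma B.2.** *If $\mathcal M$ is $(\epsilon_0,\delta_0)$-DP, then*
$$\mathbb E\,\mathrm{TV}(p_U,\bar p)\le\tfrac12\sqrt{V/m}+\sqrt{2n\delta_0}. \tag{5}$$
*If $\delta_0=0$, then (1) holds as well.*

**Proof.** Put $q=n/m$ and $\xi=q(e^{\epsilon_0}-1)$, so that $m\xi^2=V/m$. For adjacent $u,u'$, amplification by subsampling [25] gives
$$p_u(E)\le(1+\xi)p_{u'}(E)+q\delta_0. \tag{6}$$

For completeness, here is the argument when $m>n$; the case $m=n$ is immediate. Let $v$ and $v'$ be the probabilities of $E$ under $u$ and $u'$, given that the differing position is sampled. Let $w$ be the probability given that it is not. Replacing that position by a random unused one couples the two kinds of samples as adjacent data sets. Hence $v\le e^{\epsilon_0}\min\{v',w\}+\delta_0$. Now use $p_u(E)-p_{u'}(E)=q(v-v')$ and $\min\{v',w\}\le p_{u'}(E)$.

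For numbers $v\ge w\ge0$,
$$(\sqrt v-\sqrt w)^2\le\xi^2w/4+(v-(1+\xi)w)_+ .$$
Indeed, the first term suffices up to $v=(1+\xi)w$, and the left side has derivative at most one in $v$. Summing over outputs and using (6) in both directions gives
$$\|\sqrt{p_u}-\sqrt{p_{u'}}\|_2^2\le\xi^2/4+2q\delta_0 .$$

Apply the Efron–Stein inequality to each $\sqrt{p_U(y)}$. For an independent copy $U'$ of the whole block,
$$\mathbb E\|\sqrt{p_U}-\sqrt{p_{U'}}\|_2^2=2\sum_y\operatorname{Var}\sqrt{p_U(y)}\le\frac V{4m}+2n\delta_0 .$$
Since $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2$, Jensen's inequality and convexity of TV give (5).

Now let $\delta_0=0$, and fix $y$ with $\bar p(y)>0$. By (6), $Z=\ln p_U(y)$ is finite and changes by at most $\xi$ when one record changes. The exponential form of McDiarmid's inequality gives $\mathbb Ee^{\pm(Z-\mathbb EZ)}\le e^{m\xi^2/8}$. Thus
$$\bar p(y)\,\mathbb E[1/p_U(y)]=\mathbb Ee^Z\,\mathbb Ee^{-Z}\le e^{V/(4m)}.$$
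Multiply by $\bar p(y)$ and sum over $y$ to obtain (1). ∎

### B.3 Agreeing on a Sample

Give each $y\in\mathcal Y$ an independent unit exponential variable $\zeta_y$ and an independent uniform bit string $h(y)$. For a distribution $p$ and a set $C\subseteq\mathcal Y$, define
$$W(p,C)=\operatorname*{argmin}_{y\in C}\ \zeta_y/p(y).$$
Use a default value if $p(C)=0$. Put $y^*=W(\bar p,\mathcal Y)$, which has distribution $\bar p$. Let $C_r$ consist of all $y$ whose hash agrees with $h(y^*)$ on the first $r$ bits.

**Lemma B.3.** *For every fixed distribution $p$,*
$$\Pr[W(p,\mathcal Y)\ne y^*]\le2\,\mathrm{TV}(p,\bar p), \tag{7}$$
$$\Pr[W(p,C_r)\ne y^*]\le2^{-r}\sum_{y:\,\bar p(y)>0}\frac{\bar p(y)^2}{p(y)}. \tag{8}$$

**Proof.** If $p(y)\bar p(y)>0$, then $y$ wins under both distributions with probability
$$\Big(\sum_z\max\Big\{\frac{p(z)}{p(y)},\frac{\bar p(z)}{\bar p(y)}\Big\}\Big)^{-1}\ge\frac{\min\{p(y),\bar p(y)\}}{1+\mathrm{TV}(p,\bar p)}.$$
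The sum over $y$ is at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. This proves (7).

For (8), assume that the right side is finite. The winning time $\tau=\zeta_{y^*}/\bar p(y^*)$ is unit exponential and independent of $y^*$. Given $y^*=y$ and $\tau$, each other $\zeta_z$ equals $\tau\bar p(z)$ plus a unit exponential variable.

The candidate $z$ beats $y$ under $p$ only if $\zeta_z\le\tau\bar p(y)p(z)/p(y)$. This has conditional probability at most $\tau\bar p(y)p(z)/p(y)$. Independently, $z$ belongs to $C_r$ with probability $2^{-r}$. Sum over $z$, and average over $\tau$ and $y^*$. ∎

### B.4 Proof of Theorem 3.1

Put $\kappa=\epsilon/3$ and $\nu(y)=\max_x\Pr[\mathcal M(x)=y]/\Lambda$. Then $\nu$ is a known distribution, and $\bar p\le\Lambda\nu$.

**Parameters.** We use $Q$ stages with hash lengths $r_1<\dots<r_Q$.

- For (2), take $Q=1$ and $r_1=\lceil\max\{2.5\ln(40/\beta),\ \log_2(4\Lambda/\beta)\}\rceil$.
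- For (3), take $r_1=\lceil2.5\ln(40/\beta)\rceil$ and $r_\ell=2r_{\ell-1}$. Stop at the first $Q$ with $r_Q\ge\log_2(4\Lambda/\beta)$.

Stage $\ell$ has $B_\ell=\lceil36r_\ell/\eta^2\rceil$ blocks. Their sizes are
$$m_1=\max\{n,\lceil64V/\beta^2\rceil\},\qquad m_\ell=\max\{n,\lceil V/r_{\ell-1}\rceil\}\quad(\ell\ge2).$$

**Algorithm.** The variables $\zeta_y$ and the hashes, of length $r_Q$, are public. Let $o_0$ be the empty string, and let $C(o)$ be the set of outputs whose hash begins with $o$. Stage $\ell$ applies Theorem 3.2, with a fresh code, to
$$f_\ell(u)=\text{the first }r_\ell\text{ bits of }h\big(W(p_u,C(o_{\ell-1}))\big),$$
and announces the result $o_\ell$. The final output is $W(\nu,C(o_Q))$. None of these operations requires knowledge of $P$. By Section B.1, the algorithm uses two epochs and is $(\epsilon,0)$-pan-private on all data sets.

**Accuracy.** Put $r_0=0$. Call a block $U$ of stage $\ell$ *bad* if $W(p_U,C_{r_{\ell-1}})\ne y^*$. This definition uses the correct prefix of $h(y^*)$, so it does not depend on the announcements. We bound four kinds of failure.

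1. By (5), (7) and Markov's inequality, more than a quarter of the blocks in stage 1 are bad with probability at most
$$8\left(\tfrac12\sqrt{V/m_1}+\sqrt{2n\delta_0}\right)\le\beta/2+12\sqrt{n\delta_0}.$$
2. Later stages occur only when $\delta_0=0$. By (1) and (8), a block in stage $\ell\ge2$ is bad with probability at most $2^{-r_{\ell-1}}e^{r_{\ell-1}/4}\le e^{-0.4r_{\ell-1}}$. More than a quarter are bad with probability at most $4e^{-0.4r_{\ell-1}}$.
3. The code and initial registers of stage $\ell$ are independent of the data, $\zeta$, $h$ and $o_{<\ell}$. Its decoder therefore misses a three-quarters majority with probability at most $2^{r_\ell}e^{-2r_\ell}\le e^{-r_\ell}$.
4. By (8), $W(\nu,C_{r_Q})\ne y^*$ with probability at most $2^{-r_Q}\Lambda\le\beta/4$.

The failures in items 2 and 3 have total probability at most
$$5\sum_\ell e^{-0.4r_\ell}\le10e^{-0.4r_1}\le\beta/4.$$
If no failure occurs, induction shows that each $o_\ell$ is a prefix of $h(y^*)$, and the output is $y^*$. Since $y^*\sim\mathcal M(P^n)$, this coupling proves the TV bound.

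**Sample size.** For $\epsilon\le1$ we have $\eta=\Theta(\epsilon)$. With one stage, $N=B_1m_1$ gives (2). With doubling lengths,
$$B_1m_1=O\big(\epsilon^{-2}(n+V/\beta^2)\ln(1/\beta)\big),\qquad B_\ell m_\ell=O\big(\epsilon^{-2}(nr_\ell+V)\big)\quad(\ell\ge2).$$
Finally, $\sum_\ell r_\ell=O(\ln(\Lambda/\beta))$ and $Q=O(\ln(2+\ln\Lambda))$. This gives (3). ∎

### B.5 Proof of Theorem 3.3

Put $\kappa=\gamma/12$, $\eta=\tanh\kappa$ and $B=k/2$. Take the public code and decoder of Section B.1, indexed by $\mathcal Y$.

**An ideal experiment.** On input $u\in\mathcal X^n$, draw $y\sim\mathcal M(u)$. Given $y$, draw independent signs $b_1,\dots,b_B$ with means $\eta c_{y,a}$. Output $\hat y\sim D(\cdot\mid b)$.

By Lemma B.1, $\Pr[\hat y\ne y]\le\beta$. For each fixed code, $(b,\hat y)$ is a post-processing of $\mathcal M(u)$ and is therefore $(\epsilon_0,\delta_0)$-DP. Define, in this experiment,
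$$F_a(u;b_{<a})=\mathbb E_u[c_{y,a}\mid b_{<a}]\in[-1,1].$$
Every bit string has positive probability, so $F_a$ is always defined.

**Algorithm.** Round $a$ uses two epochs to run Algorithm 1 with the whole data set $x$ as its block. In the twist, each cell $g$ is multiplied by an independent sign of mean $F_a(g;b_{<a})$, which is not retained. The algorithm stores the resulting bit $b_a$ and erases the table. After $B$ rounds it applies $D$.

Given $b_{<a}$, the bit $b_a$ has mean $\eta F_a(x;b_{<a})$, just as in the ideal experiment. By induction, $(b,\hat y)$ has exactly the ideal distribution. This proves accuracy, and it proves privacy at times when no table is present.

**Exposure during round $a$.** Fix the code. The probability of $(b_{\le a},\hat y)$ is
$$\sum_y\Pr[\mathcal M(x)=y]\sum_{b_{>a}}D(\hat y\mid b)\prod_{a'=1}^B\frac{1+\eta c_{y,a'}b_{a'}}2 .$$
Flipping $b_a$ changes each term by a factor of at most $e^{3\kappa}$. It changes $\Pr[b_{\le a}]$ by at most $e^{2\kappa}$. Hence the two numbers
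$$\Pr[\hat y\mid b_{<a},b_a=1],\qquad\Pr[\hat y\mid b_{<a},b_a=-1] \tag{9}$$
are within a factor $e^{5\kappa}$ of each other.

Let $R$ be the exposed table. Given $x$ and $b_{<a}$, its cells are independent. One cell has mean in $[-\eta,\eta]$ and the rest are uniform. Thus $\Pr[R\mid b_{<a}]$ is within a factor $1\pm\eta$ of uniform.

Later rounds depend on this table only through $b_a$. Both $\Pr[\hat y\mid R,b_{<a}]$ and $\Pr[\hat y\mid b_{<a}]$ are therefore convex combinations of the numbers in (9).

Let $\mathsf P_x$ be the law of $(R,b_{<a},\hat y)$. Let $\mathsf Q_x$ be the law obtained by replacing $R$ with an independent uniform table. We have shown that, pointwise,
$$(1-\eta)e^{-5\kappa}\mathsf Q_x\le\mathsf P_x\le(1+\eta)e^{5\kappa}\mathsf Q_x .$$
The family $\mathsf Q_x$ is $(\epsilon_0,\delta_0)$-DP. Using $1+\eta\le e^\kappa$, we get for adjacent $x,x'$
$$\mathsf P_x(E)\le(1+\eta)e^{5\kappa}\big(e^{\epsilon_0}\mathsf Q_{x'}(E)+\delta_0\big)\le e^{\epsilon_0+12\kappa}\mathsf P_{x'}(E)+e^{6\kappa}\delta_0 .$$
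Substituting $\kappa=\gamma/12$ completes the proof. ∎

## Appendix C: Tightness with Respect to Two Exposures

We prove Theorem 3.4.

**Each step is locally private.** Pure DP makes the support of $s_{t-1}$ independent of the data. Both $(s_{t-1},s_t)$ and $s_{t-1}$ are $(\epsilon,0)$-DP. Dividing their probabilities shows that, for every reachable $s$ and all records $z,z'$,
$$K_t(s'\mid s,z)\le e^{2\epsilon}K_t(s'\mid s,z'). \tag{10}$$

**Hard distributions.** Let $P_0$ be uniform on $\{0,1\}^d$, and put $\phi_j(z)=2z_j-1$. Let $P_j$ have density $1+4\alpha\phi_j$ with respect to $P_0$. Under $P_j$, the only acceptable answer is $j$.

Write $\mathsf P_j$ for the law of the full trajectory $\omega=(s_0,\dots,s_{kN})$ on samples from $P_j$. The accuracy assumption implies
$$\frac1d\sum_{j=1}^d\mathrm{TV}(\mathsf P_j,\mathsf P_0)\ge\frac23-\frac1d\ge\frac12. \tag{11}$$

**A moment bound.** Define
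$$g_i(\omega,z)=\prod_{t:\,i(t)=i}K_t(s_t\mid s_{t-1},z),\qquad\rho_i(\omega,z)=\frac{g_i(\omega,z)}{\mathbb E_{z'\sim P_0}\,g_i(\omega,z')}.$$
The likelihood of $\omega$ factors over the records. On uniform data, $\rho_i(\omega,\cdot)$ is therefore the posterior density of $x_i$ with respect to $P_0$.

By telescoping, $\rho_i(\omega,z)$ is a product of $k$ ratios $K_t(s_t\mid s_{t-1},z)/\bar K_t(s_t)$. Here $\bar K_t$ averages $K_t$ over the posterior of $x_i$ given $s_0,\dots,s_{t-1}$.

By (10), each ratio lies in $[e^{-2\epsilon},e^{2\epsilon}]$. It has mean one under $\bar K_t$, so its second moment under $\bar K_t$ is at most
$$1+(e^{2\epsilon}-1)(1-e^{-2\epsilon})=1+4\sinh^2\epsilon.$$
This second moment equals the mean of the ratio under $K_t(\cdot\mid s_{t-1},z)$. Conditioning successively on the data and the past gives
$$\mathbb E_{\omega\sim\mathsf P_0}\mathbb E_{z\sim P_0}\,\rho_i(\omega,z)^2=\mathbb E_{x\sim P_0^N}\mathbb E_{\omega\mid x}\,\rho_i(\omega,x_i)\le(1+4\sinh^2\epsilon)^k. \tag{12}$$

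**Combining the bounds.** Put $\psi_{ij}(\omega)=4\alpha\,\mathbb E_{z\sim P_0}[\phi_j(z)\rho_i(\omega,z)]$. Then $\mathsf P_j(\omega)/\mathsf P_0(\omega)=\prod_i(1+\psi_{ij})$. All factors are nonnegative, so
$$\mathrm{TV}(\mathsf P_j,\mathsf P_0)=\mathbb E_{\mathsf P_0}\Big(1-\prod_i(1+\psi_{ij})\Big)_+\le\sum_i\mathbb E_{\mathsf P_0}|\psi_{ij}|.$$
Bessel's inequality gives $\sum_j\psi_{ij}^2\le16\alpha^2(\mathbb E_z\rho_i^2-1)$. By Cauchy–Schwarz and (12), the left side of (11) is at most
$$4\alpha N\sqrt{\frac{(1+4\sinh^2\epsilon)^k-1}{d}}.$$
Rearranging proves the theorem. ∎

## Appendix D: Efficient Selection

We prove Theorem 3.5. Duplicate coordinates so that $d=2^\Delta$ for an integer $\Delta$. Put $\kappa=\epsilon/3$, $\eta=\tanh\kappa$, and
$$m=\left\lceil\frac{4(\Delta+1)^2}{\alpha^2}\right\rceil,\qquad Q=\Delta+\lceil\log_2(m+1)\rceil,\qquad B=\left\lceil\frac{512}{\eta^2}\ln\frac{2Q}\beta\right\rceil .$$
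We use $Q$ consecutive stages, each with $B$ blocks of size $m$.

Let $Z_j\in\{0,\dots,m\}$ be the sum of coordinate $j$ over a random block. For a set $A$ of coordinates, define
$$\Phi(A,\theta)=\Pr\big[\max_{j\in A}Z_j\ge\theta\big].$$

**Registers.** A block owns $d$ tables $R_j:\mathbb Z_{m+1}\to\{\pm1\}$, with $\chi(R)=\prod_jR_j(0)$. To initialize them as in Appendix A, draw all cells uniformly. Then reset $R_1(0)$ so that the product equals a fresh sign of mean $\eta$.

On a record $z$, epoch 1 replaces each $R_j$ by $v\mapsto R_j(v-z_j)$. Epoch 2 applies the inverse shift.

**One test.** A stage tests a pair $(A,\theta)$ determined by earlier announcements. Each of its blocks has an independent, public, uniformly random set $J\subseteq\{1,\dots,d\}$. Just before unloading, negate $R_j(v)$ for all $j\in A\cap J$ and all $v\in\{0,\dots,m\}$ with $v\ge\theta$.

After unloading, the bit $b=\chi(R)$ has conditional mean
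$$\eta\,(-1)^{|\{j\in A\cap J:\ Z_j\ge\theta\}|}.$$
Averaging over $J$ gives $\eta\,\mathbf 1[\max_{j\in A}Z_j<\theta]$. Given the earlier announcements, the $B$ bits of the stage are thus independent with mean $\eta(1-\Phi(A,\theta))$.

The stage announces *accept* if
$$\sum_ab_a+\mathrm{Lap}(2/\kappa)\le5\eta B/8,$$
and *reject* otherwise. The announcement is $(\kappa,0)$-DP in the bits. Lemma A.1 therefore gives $(\epsilon,0)$-pan-privacy.

If $\Phi\ge1/2$ or $\Phi\le1/4$, the mean of the sum lies at least $\eta B/8$ below or above the threshold, respectively. Split this margin equally between the sum and the Laplace noise. The test errs with probability at most
$$e^{-\eta^2B/512}+e^{-\kappa\eta B/32}\le\beta/Q.$$
With probability at least $1-\beta$, every accepted pair therefore has $\Phi>1/4$ and every rejected pair has $\Phi<1/2$. Assume this from now on.

**Finding a threshold.** Let $A_0$ contain all coordinates. We have $\Phi(A_0,0)=1$ and $\Phi(A_0,m+1)=0$. Binary search with at most $\lceil\log_2(m+1)\rceil$ tests finds an integer $\theta_0$ such that
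$$\Phi(A_0,\theta_0)>1/4,\qquad\Phi(A_0,\theta_0+1)<1/2.$$
Unused stages announce a constant. For a best coordinate $j^*$, it follows that $\Pr[Z_{j^*}\le\theta_0]>1/2$. Hoeffding's inequality then gives $\theta_0\ge m\mu_{j^*}-\sqrt m$.

**Halving the candidates.** We maintain a pair with $\Phi(A,\theta)\ge1/4$, starting from $(A_0,\theta_0)$. Split $A$ into equal halves. By a union bound, some half $A'$ has $\Phi(A',\theta)\ge1/8$.

The variable $Z=\max_{j\in A'}Z_j$ changes by at most one when a record changes. McDiarmid's inequality bounds each of its tails at distance $t$ from the mean by $e^{-2t^2/m}$. Hence $\mathbb EZ\ge\theta-\sqrt{m\ln8/2}$. Since $\sqrt{\ln8/2}+\sqrt{\ln2/2}<2$, the lower tail bound gives
$$\Phi(A',\theta-2\sqrt m)\ge1/2.$$

Test the first half at threshold $\theta-2\sqrt m$. Keep it if it is accepted, and otherwise keep the second half. In both cases the invariant holds at the new threshold.

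After $\Delta$ tests, one coordinate $j$ remains, and $\Pr[Z_j\ge\theta_0-2\Delta\sqrt m]\ge1/4$. Hoeffding's inequality gives $m\mu_j\ge\theta_0-(2\Delta+1)\sqrt m$. Therefore
$$\mu_j\ge\mu_{j^*}-\frac{2(\Delta+1)}{\sqrt m}\ge\mu_{j^*}-\alpha .$$

**Resources.** The sample size is $N=QBm$. Each block stores $O(dm)$ bits, and each shift or twist takes $O(dm)$ operations. The totals are $O(dN)$ bits and $O(dmN)$ operations, as claimed. ∎
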